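# Sums, Scalarization and Perturbed Minimization of Quasi Lower Semi-continuous Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function with values in an ordered Banach space is quasi lower semi-continuous (q-lsc) if its sublevel sets are closed. Finet, Quarta and Troestler left open whether the sum of two bounded below q-lsc functions is q-lsc, and whether the Deville-Godefroy-Zizler principle holds with q-lsc perturbations. We answer both questions. For an arbitrary closed convex pointed cone, the sum rule holds on all topological spaces if and only if quasi lower semi-continuity can be tested, on each order interval, by linear functionals. A Banach lattice has this property exactly when it is atomic. A Banach space has it for all normal cones with non-empty interior exactly when it does not contain $\ell^1$. The principle with q-lsc perturbations fails in the space of continuous functions on the Cantor set. It holds, even when the sum rule does not, in separable spaces with the Radon-Nikodým property ordered by a cone with non-empty interior and bounded base.

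*Mathematics Subject Classification:* 46B20, 46B22, 46B40, 46B42, 49J45.

*Keywords and phrases:* Quasi lower semi-continuity, scalarization, vector-valued perturbed minimization principles, atomic Banach lattices, Radon-Nikodým property.

## Introduction

Let $Y$ be a Banach space ordered by a closed convex pointed cone $K$. A $Y$-valued function $f$ is quasi lower semi-continuous (q-lsc) when all the sets $\{f\le b\}$ are closed [2]. Deville and Finet [3] extended the Deville-Godefroy-Zizler principle [4] to such functions when $K$ has interior points, and Finet, Quarta and Troestler [7] gave a proof without scalarization, for continuous perturbations and a much larger class of cones. They also noticed that a sum of q-lsc functions need not be q-lsc, a defect which has led to other notions of semi-continuity [11]. Their example is not bounded below, and they left two questions open [7, Remarks 23 and 29]. Is the sum of two *bounded below* q-lsc functions q-lsc? Does the principle hold when the perturbations are only q-lsc? Their partial answers require compact order intervals.

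Both answers are negative in general. Our main purpose is to determine when the sum rule holds, and to show that the principle can hold without it.

Section 1 contains the notation and two lemmas.

In section 2, we prove that the sum rule holds on all topological spaces if and only if, on each order interval, quasi lower semi-continuity is the lower semi-continuity of a family of *linear* scalarizations (Theorem 4). Nothing more is assumed on $K$, and the functionals are defined on the span of the interval. They can be taken in $Y^*$, and the sum rule on $\mathbb R$ is enough, if $Y$ is separable and either $K$ has interior points or $Y$ is a Banach lattice (Corollary 5, Theorem 8). Proposition 6 is a version for metric domains and weakly compact order intervals.

In section 3, we identify the spaces with the sum rule. All normal cones with non-empty interior in $Y$ have it if and only if $Y$ does not contain $\ell^1$ (Theorem 7). We then classify Banach lattices and unital C\*-algebras (Theorems 8 and 9).

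In section 4, we prove the principle with q-lsc perturbations when $Y$ is separable with the Radon-Nikodým property and both $K$ and its dual cone have interior points (Theorem 13). The sum rule can fail in this setting, and a generic rescaling of the perturbation takes its place.

Section 5 gives a counter-example to the principle for functions from $\mathbb R$ to $\mathcal C(\Omega)$, where $\Omega$ is the Cantor set (Theorem 15).

The work closest to sections 2 and 3 is that of Godefroy and Kalton [8] on the ball topology. They showed that, in a space without $\ell^1$, this topology agrees on the unit ball with the weak topology of a smallest norming subspace. Closed balls are the sections of the sets $b-K$ for the cone $\{(s,x):\|x\|\le s\}$. Theorems 4 and 7 are one-sided counterparts of their results, and our use of the bidual follows theirs. A scalar test for convexity of sublevel sets is given in [1]. Theorem 8 has an ancestor in the fact that the interval topology of a Boolean algebra is Hausdorff only if the algebra is atomic [12].

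## 1 Preliminaries and notation

Throughout, $Y$ is a real Banach space, $K\ne\{0\}$ is a closed convex pointed cone and $K^*\subset Y^*$ is its dual cone. We call $K$ *solid* if $\operatorname{int}K\neq\emptyset$, and *normal* if $0\le y\le z$ implies $\|y\|\le C\|z\|$ for a fixed $C$. Standard facts on Banach spaces can be found in [6].

**Definition 1.** The pair $(Y,K)$ has the *sum rule* (resp. the *sequential sum rule*) if, on every topological (resp. metric) space, the sum of two bounded below q-lsc functions with values in $Y$ is q-lsc.

For a net in $Y$, write $y_\alpha\rightsquigarrow y$ if $y\le b$ whenever $y_\alpha\le b$ for a cofinal set of indices. This relation is preserved by translations, positive multiples and subnets. A function $f$ is q-lsc iff $x_\alpha\to x$ implies $f(x_\alpha)\rightsquigarrow f(x)$. An order-bounded net with $w_\alpha\rightsquigarrow0$ lies in some $[-e,e]$: if $a\le w_\alpha\le d$, then $d\ge0$ and $e=2d-a$ will do.

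A set $D$ of positive linear functionals on a subspace *determines the order* of that subspace if every vector on which they are all non-negative belongs to $K$. If $D\subset K^*$ determines the order of $Y$, as $K^*$ does, then
$$\liminf\varphi(w_\alpha)\ge0\ \text{ for all }\varphi\in D\quad\Longrightarrow\quad w_\alpha\rightsquigarrow0. \tag{1}$$

**Lemma 2.** *The sum rule (resp. sequential sum rule) holds iff all order-bounded nets (resp. sequences) satisfy*
$$w_\alpha\rightsquigarrow0\ \text{ and }\ v_\alpha\rightsquigarrow0\quad\Longrightarrow\quad w_\alpha+v_\alpha\rightsquigarrow0. \tag{2}$$
*If the sequential rule fails, it fails on every non-zero Banach space. If $Y$ is separable and $K$ is solid, the two rules are equivalent.*

PROOF. Assume (2). Let $f,g\ge0$ be q-lsc, let $x_\alpha\to x$ and $(f+g)(x_\alpha)\le b$. Both $f(x_\alpha)$ and $g(x_\alpha)$ lie in $[0,b]$, so (2) applied to $f(x_\alpha)-f(x)$ and $g(x_\alpha)-g(x)$ gives $(f+g)(x)\le b$.

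Conversely, add to the discrete index set a point $\infty$ whose neighborhoods are given by the tails. Then $w_\alpha\rightsquigarrow0$ means that the function $\alpha\mapsto w_\alpha$, $\infty\mapsto0$ is q-lsc, and (2) follows from the sum rule. For sequences and a given non-zero Banach space, take distinct non-zero $x_n\to0$. Put $f(x_n)=w_n$, $f(0)=0$, and let $f$ be equal elsewhere to an upper bound of $(w_n)$. This function is q-lsc, and so is the one built from $(v_n)$. If (2) fails, their sum is not.

Finally let $Y$ be separable and $K$ solid, and let $(b_j)$ be dense in $Y\setminus K$. Each $b\notin K$ is below some $b_j$. Suppose that $w_\alpha\rightsquigarrow0$, $v_\alpha\rightsquigarrow0$ and $w_\alpha+v_\alpha\le b\notin K$ cofinally. Choose $\alpha_n$ in this cofinal set with $w_{\alpha_n}\not\le b_j$ and $v_{\alpha_n}\not\le b_j$ for $j\le n$. These two sequences violate (2). □

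In particular, the sum rule (resp. sequential sum rule) fails if an order-bounded net (resp. sequence) satisfies
$$w_\alpha\rightsquigarrow c\quad\text{and}\quad -w_\alpha\rightsquigarrow c\qquad\text{for some }c\not\le0. \tag{3}$$

For $e\in K\setminus\{0\}$, let $Y_e$ be the span of $[-e,e]$, with the norm $\|\cdot\|_e$ whose closed unit ball is $[-e,e]$. The positive functionals $\psi$ on $Y_e$ with $\psi(e)=1$ form a weak\* compact convex set. We denote by $\partial_e$ the set of its extreme points, with the weak\* topology, and regard the elements of $Y_e$ as continuous functions on $\partial_e$. By the Hahn-Banach and Krein-Milman theorems, the order of $Y_e$ is then the pointwise order. If $e\in\operatorname{int}K$, then $Y_e=Y$ and $\|\cdot\|_e\le C\|\cdot\|$, and the two norms are equivalent when $K$ is normal.

**Lemma 3.** *Let $(w_\alpha)$ be bounded in $Y_e$ with $w_\alpha\rightsquigarrow0$. Then $\liminf_\alpha\sup_Uw_\alpha\ge0$ for every non-empty open $U\subset\partial_e$.*

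PROOF. Suppose that $\|w_\alpha\|_e\le M$ and that, cofinally, $w_\alpha\le-\delta<0$ on $U$. By Choquet's lemma, the slices containing an extreme point form a base of its neighborhoods. So there is $c\in Y_e$ with maximum $1$ on $\partial_e$ and $c\le0$ on $\partial_e\setminus U$. Then $b=Me-(M+\delta)c$ is cofinally above $w_\alpha$, but $b\notin K$. □

## 2 The sum rule and linear scalarization

Let $\Phi_e$ be the set of linear functionals $\varphi$ on $Y_e$ such that $\liminf\varphi(w_\alpha)\ge0$ for every bounded net in $Y_e$ with $w_\alpha\rightsquigarrow0$. Constant nets show that these functionals are positive. They form a norm closed convex cone in $Y_e^*$.

**Theorem 4.** *The following are equivalent.*

*(i) $(Y,K)$ has the sum rule.*

*(ii) For every $e\in K\setminus\{0\}$, the cone $\Phi_e$ determines the order of $Y_e$.*

*(iii) For every $e\in K\setminus\{0\}$, there is a set $\Phi$ of linear functionals on $Y_e$ such that a function $f$ from a topological space to $[-e,e]$ is q-lsc iff $\varphi\circ f$ is lower semi-continuous for all $\varphi\in\Phi$.*

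*In this case one can take $\Phi=\Phi_e$.*

PROOF. (i)⇒(ii). Let $W\subset Y_e^{**}$ be the set of weak\* limits of bounded nets in $Y_e$ satisfying $w_\alpha\rightsquigarrow0$. By (2), applied on the product of the index sets, $W$ is a convex cone.

We claim that *every* bounded net $(y_\beta)$ in $Y_e$ which converges weak\* to some $z\in W$ satisfies $y_\beta\rightsquigarrow0$. Take a bounded net $w_\alpha\rightsquigarrow0$ with weak\* limit $z$. The net $(y_\beta-w_\alpha)_{(\alpha,\beta)}$ is weakly null in $Y_e$. The elements of $K^*$ are bounded on $[-e,e]$, so $y_\beta-w_\alpha\rightsquigarrow0$ by (1). Adding $w_\alpha$ and using (2) proves the claim. Applied to constant nets, it gives $W\cap Y_e\subset K$.

Let $B$ be the unit ball of $Y_e^{**}$ and let $z$ be in the weak\* closure of $W\cap B$. Consider a weak\* open neighborhood $N$ of $z$ and a finite set $S\subset Y\setminus K$, and pick $z'\in N\cap W\cap B$. By Goldstine's theorem, $z'$ is the limit of a net in $[-e,e]$. By the claim, some term $w_{N,S}$ of this net belongs to $N$ and is below no element of $S$. The net $(w_{N,S})$ converges weak\* to $z$, and $w_{N,S}\rightsquigarrow0$. Thus $W\cap B$ is weak\* closed, and so is $W$ by the Krein-Šmulian theorem.

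If $y\in Y_e\setminus K$, then $y\notin W$. Hence some $\varphi\in Y_e^*$ is non-negative on $W$ and negative at $y$. By weak\* compactness of balls, $\varphi\in\Phi_e$.

(ii)⇒(iii). If $f$ is q-lsc, then $\varphi\circ f$ is lower semi-continuous for $\varphi\in\Phi_e$ by definition. Conversely, assume that all these functions are lower semi-continuous, and let $x_\alpha\to x$ with $f(x_\alpha)\le b$. Then $e'=b+2e\ge e$ and $b\in Y_{e'}$. Each $\varphi\in\Phi_{e'}$ restricts to an element of $\Phi_e$, so $\varphi(f(x))\le\varphi(b)$. By (ii) for $e'$, we get $f(x)\le b$.

(iii)⇒(i). Choose $e$ so that the two nets in (2) lie in $[-e/2,e/2]$. Apply (iii) to the associated functions on the index set with $\infty$ added, and then to their sum. □

Let us say that $D\subset K^*$ *scalarizes* (resp. *scalarizes sequentially*) if it determines the order of $Y$ and the converse of (1) holds for order-bounded nets (resp. sequences). An order-bounded function $f$ on a topological (resp. metric) space is then q-lsc iff $\varphi\circ f$ is lower semi-continuous for all $\varphi\in D$, and the corresponding sum rule holds.

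**Corollary 5.** *Let $K$ be solid. The sum rule holds iff some subset of $K^*$ scalarizes. If $Y$ is separable, this is also equivalent to the sequential sum rule. If $K$ is normal and the sum rule holds, there is a smallest norm closed convex cone in $K^*$ which determines the order, and it scalarizes.*

PROOF. For $e\in\operatorname{int}K$ we have $\Phi_e\subset K^*$, so the first two assertions follow from Theorem 4 and Lemma 2. Let $K$ be normal and let $D$ be a norm closed convex cone determining the order. If $\varphi\in\Phi_e\setminus D$, some $z\in Y^{**}$ is non-negative on $D$ and negative at $\varphi$. A bounded net converging weak\* to $z$ satisfies $w_\alpha\rightsquigarrow0$ by (1), which contradicts $\varphi\in\Phi_e$. So $\Phi_e\subset D$. □

**Proposition 6.** *If the order intervals are weakly compact, the sequential sum rule holds iff $K^*$ scalarizes sequentially.*

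PROOF. Assume the rule, and let $w_n\rightsquigarrow0$ be order-bounded. Every subsequence has a further subsequence converging weakly to some $w$. Along it, $w-w_n\rightsquigarrow0$ by (1). By (2) the constant sequence satisfies $w\rightsquigarrow0$, that is $w\ge0$. Hence $\liminf\varphi(w_n)\ge0$ for $\varphi\in K^*$. The converse was noted above. □

## 3 Spaces with the sum rule

**Theorem 7.** *If the sum rule fails, some $(Y_e,\|\cdot\|_e)$ contains a sequence equivalent to the basis of $\ell^1$. Moreover, the following are equivalent for a Banach space $Y$.*

*(i) $Y$ contains no isomorphic copy of $\ell^1$.*

*(ii) Every normal solid cone in $Y$ has the sum rule.*

*(iii) Every normal solid cone in $Y$ has the sequential sum rule.*

PROOF. Suppose that (2) fails. Passing to a cofinal set, we have $w_\alpha+v_\alpha\le b\notin K$. Choose $e$ such that $[-e,e]$ contains $b$ and both nets. If $K$ is solid, choose it in $\operatorname{int}K$. For some $\delta>0$, the open set $U=\{b<-3\delta\}\subset\partial_e$ is non-empty. Let $O\subset U$ be open and non-empty. By Lemma 3, for large $\alpha$ it contains a point where $w_\alpha>-\delta$, and a point where $v_\alpha>-\delta$ and hence $w_\alpha<-2\delta$.

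We can therefore choose $\alpha_1,\alpha_2,\dots$ inductively so that $U\cap O_1\cap\dots\cap O_n\neq\emptyset$ whenever each $O_j$ is one of the sets $\{w_{\alpha_j}>-\delta\}$, $\{w_{\alpha_j}<-2\delta\}$. As in [14], evaluating at two points with opposite patterns gives $\|\sum c_jw_{\alpha_j}\|_e\ge\frac\delta2\sum|c_j|$. This proves the first assertion and (i)⇒(ii). Clearly (ii)⇒(iii).

Suppose that $Y$ contains $\ell^1$. Write $Y=\mathbb R^2\oplus E$, with $(x_n)$ in the unit ball of $E$ equivalent to the basis of $\ell^1$. As $\mathrm L^\infty[0,1]$ is injective, there is an operator $Q:E\to\mathrm L^\infty[0,1]$ sending $x_n$ to the $n$-th Rademacher function. The cone
$$K=\{(s,t,x):\ \|x\|\le s,\ \ Qx+t\ge0\}$$
is closed, pointed and normal, and $(1,1,0)$ is an interior point. Put $w_n=(0,0,x_n)$. If $w_n$ or $-w_n$ is below $(s,t,x)$ infinitely often, then $\|x\|\le s+1$ and $Qx+t\ge1$. So (3) holds with $c=(-1,1,0)$, and (iii) fails. □

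An *atom* of a Banach lattice is an element $a>0$ such that $[0,a]$ is a segment. The band projection onto $\mathbb Ra$ is written $y\mapsto a^*(y)a$. The lattice is *atomic* if every $y>0$ dominates an atom.

**Theorem 8.** *A Banach lattice has the sum rule iff it is atomic, and the functionals $a^*$ then scalarize. A separable Banach lattice has the sequential sum rule iff it is atomic.*

PROOF. In an atomic lattice the functionals $a^*$ determine the order. If $w_\alpha\in[-e,e]$ and $a^*(w_\alpha)\le-\delta<0$, then $w_\alpha\le e-(a^*(e)+\delta)a\notin K$. So they scalarize.

Suppose now that $e>0$ dominates no atom. By Kakutani's theorem $Y_e=\mathcal C(\Omega)$ and $e=1$, where $\Omega$ is compact and has no isolated point. To check (3) in $[-e,e]$ it suffices to consider upper bounds $b\in[-e,e]$, because $b$ can be replaced by $b\wedge e$. For each finite family $\alpha$ of non-empty open sets, choose $w_\alpha\in[-e,e]$ taking both values $\pm1$ on each of them. Then (3) holds with $c=e$.

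It remains to find a sequence when $Y$ is separable. There is then a strictly positive $\varphi\in Y^*$. On $\mathcal C(\Omega)$ it is given by a Radon measure $\mu$ with full support. Let $A$ be the countable set of points of positive mass.

*First case: $A$ is not dense.* On $U=\Omega\setminus\overline A$ the normalized measure is atomless, so it carries independent symmetric signs $r_n$. Choose $w_n\in[-e,e]$ with $\sum_n\int_U|w_n-r_n|\,d\mu<\infty$. Along any subsequence, $\limsup w_n=\limsup(-w_n)=1$ almost everywhere on $U$. So a continuous upper bound of a subsequence of $(w_n)$ or $(-w_n)$ is at least $1$ on $U$. Hence (3) holds for any $c\in[-e,e]$ which equals $-1$ outside $U$ and is positive somewhere.

*Second case: $A$ is dense.* We use a category argument from the theory of analytic topologies on countable sets (compare [15]). For $a\in A$, let $\mathcal F_a$ consist of the sets $B\subset A$ for which some $y\in[0,e]$ is positive at $a$ and vanishes on $A\setminus(B\cup\{a\})$. This is the filter generated by the traces of the punctured neighborhoods of $a$. It is proper and contains the cofinite sets.

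The interval $[0,e]$ is Polish for the norm of $Y$. Evaluations at points of $A$ are continuous on it, since $\mu(\{a\})|y(a)|\le\varphi(|y|)$. So $\mathcal F_a$ is analytic in $\{0,1\}^A$, and has the Baire property. Being invariant under finite changes, it is meager or comeager by the topological zero-one law [9]. It is disjoint from its image under complementation, so it is meager.

Consequently there is $B\subset A$ such that neither $B$ nor $A\setminus B$ belongs to any $\mathcal F_a$. Both sets are then dense in $\Omega$. Enumerate $A$, and choose $w_n\in[-e,e]$ which agrees with $\chi_B-\chi_{A\setminus B}$ at the first $n$ points. Then (3) holds with $c=e$. □

A non-zero projection $p$ of a C\*-algebra $\mathfrak A$ is *minimal* if $p\mathfrak Ap=\mathbb Cp$.

**Theorem 9.** *The self-adjoint part of a unital C\*-algebra $\mathfrak A$ has the sum rule iff every non-zero hereditary C\*-subalgebra contains a minimal projection.*

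PROOF. Assume the condition, and define the state $\varphi_p$ by $pyp=\varphi_p(y)p$ for $p$ minimal. If $y^-\ne0$ and $p$ lies in the hereditary subalgebra generated by $y^-$, then $\varphi_p(y)<0$. So these states determine the order. They scalarize, because $\|w\|\le1$ and $\varphi_p(w)\le-2\delta$ imply $w\le-\delta p+(1+1/\delta)(1-p)$.

Conversely, let $a$ be a positive element of norm one in a hereditary subalgebra without minimal projections, and put $c=2a-1\not\le0$. For $p$ minimal we have $p\mathfrak Aa=\{0\}$. Indeed, if $x\in p\mathfrak Aa$ were non-zero, $x^*x\in a\mathfrak Aa$ would be a multiple of a minimal projection.

Let $\bigoplus\pi_j$ be the sum of one irreducible representation from each class. Let $b\ge-1$ with $c\not\le b$, and put $h=(1-b)^+$. For some $j$ we have $\pi_j(c)\not\le\pi_j(b)$. Then $\pi_j(a)\ne0$ and $\pi_j(h)\neq0$, so $h\mathfrak Aa\neq\{0\}$. It follows that $\bigoplus\pi_j(h)$ has infinite rank, since otherwise $h\mathfrak Ah$ is finite dimensional and $h$ is a linear combination of minimal projections. Every unit vector $\xi$ in the range of some $\pi_j(h)$ satisfies $\langle\pi_j(b)\xi,\xi\rangle<1$.

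Given a finite set $\alpha=\{b_1,\dots,b_n\}$ of such elements, we can thus choose orthonormal vectors $\xi_1,\eta_1,\dots,\xi_n,\eta_n$, each in a single summand, with $\langle b_i\xi_i,\xi_i\rangle<1$ and $\langle b_i\eta_i,\eta_i\rangle<1$. Kadison's transitivity theorem [5, §2.8] gives a self-adjoint $w_\alpha\in\mathfrak A$ with $w_\alpha\xi_i=\xi_i$ and $w_\alpha\eta_i=-\eta_i$. After truncation, $-1\le w_\alpha\le1$. Then $\pm w_\alpha\not\le b_i$ for all $i$, and (3) holds. □

**Examples 10.**

- **The sequential sum rule fails in $\mathcal C[0,1]$ and in $\mathrm L^p[0,1]$, $1\le p<\infty$.** By Lemma 2, this answers the question of [7, Remark 23].
- **The sum rule holds in $\ell^\infty$, in the self-adjoint operators on a Hilbert space, and for every normal solid cone in a reflexive space.** In infinite dimensions, all these spaces have non-compact order intervals.
- **The lattice $\ell^\infty/c_0$ has the sequential sum rule and no atom.** Indeed, non-empty $G_\delta$ subsets of $\beta\mathbb N\setminus\mathbb N$ have interior points. If infinitely many $w_n$ are less than $-\delta$ at a point, they are so on a common non-empty open set. Hence the evaluations scalarize sequentially. Separability is therefore needed in Theorem 8.

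## 4 The Deville-Godefroy-Zizler principle with q-lsc perturbations

Let $X$ be a Banach space. A point $\tilde x$ is an *efficient solution* of $h:X\to Y$ if $\{h\le h(\tilde x)\}=\{\tilde x\}$. It is *strong* if moreover $h(x_n)\to h(\tilde x)$ implies $x_n\to\tilde x$.

**Definition 11.** Let $Z$ be a closed convex cone in a Banach space of functions from $X$ to $Y$ whose norm $\|\cdot\|_Z$ dominates the supremum norm. We call $Z$ *admissible* if:

- its elements are q-lsc and bounded below;
- it is stable under translations of the variable, which preserve $\|\cdot\|_Z$, and under the dilations $g\mapsto g(\alpha\,\cdot)$, $\alpha\in\mathbb R$;
- it contains $-be$ for some $e\in K\setminus\{0\}$ and some continuous $b:X\to\mathbb R$ with bounded support and $b(0)>0$.

We say that $(Y,K)$ satisfies the *q-lsc principle* if, for every $X$, every admissible $Z$ and every bounded below q-lsc $f:X\to Y$, the set of $g\in Z$ such that $f+g$ has a strong efficient solution is dense in $Z$.

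The *monotone bounds property* (MBP) asks that every null sequence have a subsequence dominated by a non-increasing null sequence. It holds for solid cones and for Banach lattices [7]. Under MBP, the above density holds for every admissible cone consisting of *continuous* functions [7, Proposition 7 and Theorem 27]. The continuous elements of an admissible cone $Z$ form an admissible cone, which we denote by $Z_0$.

**Proposition 12.** *MBP and the sequential sum rule together imply the q-lsc principle. In particular, it holds in atomic Banach lattices, and for normal solid cones in spaces not containing $\ell^1$.*

PROOF. Given $g_0\in Z$, apply the quoted result to the q-lsc function $f+g_0$ and to $Z_0$. The particular cases follow from Theorems 7 and 8. □

The next theorem does not assume the sum rule. Its condition on $K^*$ means that $K$ has a bounded base.

**Theorem 13.** *Let $Y$ be separable with the Radon-Nikodým property, and suppose that $K$ and $K^*$ have non-empty norm interiors. Then $(Y,K)$ satisfies the q-lsc principle.*

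The proof combines three known genericity arguments: those behind the principles of Deville-Godefroy-Zizler and of Stegall [4, 13], and the differentiability of a concave value function, used for weighted sums in [10]. The additional ingredient is a concave scalarization which detects the oscillation caused by a failure of the sum rule.

PROOF. Fix $f$, $Z$, $g_0\in Z$ and $u\in\operatorname{int}K$. The set $\partial_u$ is norm bounded, separable and metrizable for the weak\* topology. Let $(S_i)_{i\ge1}$ be a base of non-empty open subsets of $\partial_u$. Consider the Baire space
$$\Pi=\left]1/2,2\right[\times\operatorname{int}K^*\times Z_0 .$$
For $\pi=(t,\varphi,p)\in\Pi$, $x\in X$ and $\sigma=(\psi_i)\in\prod_iS_i$, put
$$H_\pi=f+tg_0+p,\qquad \ell_{\pi,\sigma}=\varphi+\sum_i2^{-i}\psi_i,\qquad\Psi_\pi(x,\sigma)=\ell_{\pi,\sigma}(H_\pi(x)).$$

(i) Since $\varphi\in\operatorname{int}K^*$ and $f$ is bounded below, there are $c,C>0$ with $\Psi_{\pi'}(x,\sigma)\ge c\|f(x)\|-C$ for all $\pi'$ near $\pi$. So $\inf\Psi_\pi$ is finite. Let
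$$M_\pi(\eta)=\{(x,\sigma):\Psi_\pi(x,\sigma)<\inf\Psi_\pi+\eta\}.$$
The same estimate shows that $f$ is bounded on $M_{\pi'}(1)$, uniformly for $\pi'$ near $\pi$. On a set where $f$ is bounded, $\Psi_{\pi'}\to\Psi_\pi$ uniformly as $\pi'\to\pi$. Hence, for $0<\eta\le1$,
$$M_{\pi'}(\eta/2)\subset M_\pi(\eta)\quad\text{for all $\pi'$ close enough to $\pi$.} \tag{4}$$

(ii) Consider the three quantities
$$x,\qquad H_\pi(x),\qquad\ell_{\pi,\sigma}(g_0(x)).\tag{5}$$
Fix one of them and $\varepsilon>0$. By (4), the set of $\pi$ such that its range on some $M_\pi(\eta)$ has diameter less than $\varepsilon$ is open. We show that this set is dense.

For the first quantity, dilate $b$ so that its support has diameter less than $\varepsilon$. Let $\lambda>0$ be small, put $\eta=\lambda b(0)\varphi(e)/2>0$, and take $(x_0,\sigma_0)\in M_\pi(\eta)$. Let $\pi'$ be obtained by replacing $p$ with $p-\lambda b(\cdot-x_0)e$. Then $\inf\Psi_{\pi'}<\inf\Psi_\pi-\eta$, while $\Psi_{\pi'}=\Psi_\pi$ for $x\notin x_0+\operatorname{supp}b$. So $x\in x_0+\operatorname{supp}b$ on $M_{\pi'}(\eta)$.

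For the second, recall that in a space with the Radon-Nikodým property, the functionals which strongly expose a given non-empty bounded closed convex set are norm dense [13, Chapter 5]. Apply this in $Y\times\mathbb R$ to the closed convex hull of
$$\{(H_\pi(x),\Psi_\pi(x,\sigma)):(x,\sigma)\in M_\pi(1)\}.$$
We obtain arbitrarily small $\xi\in Y^*$ such that $(y,s)\mapsto\xi(y)+s$ has a strong minimum on this hull. For $\pi'=(t,\varphi+\xi,p)$ we have $H_{\pi'}=H_\pi$ and $\Psi_{\pi'}=\Psi_\pi+\xi\circ H_\pi$. By (4), $\pi'$ has the required property.

For the third, the function $v(t)=\inf\Psi_{(t,\varphi,p)}$ is concave, so it is differentiable on a dense set. On $M_\pi(\eta)$ we have
$$v(t+\tau)\le v(t)+\eta+\tau\,\ell_{\pi,\sigma}(g_0(x))$$
for small $\tau$ of either sign. If $v'(t)$ exists, the third quantity therefore tends to $v'(t)$ uniformly as $\eta\to0$.

By Baire's theorem there is $\pi=(t,\varphi,p)$, with $tg_0+p\in Z$ as close to $g_0$ as we wish, such that the three diameters on $M_\pi(\eta)$ tend to $0$ with $\eta$. Fix it and drop the index $\pi$. Define
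$$V(z)=\varphi(z)+\sum_i2^{-i}\inf_{S_i}z\qquad(z\in Y).$$
This function is Lipschitz and non-decreasing, and $V(H(x))=\inf_\sigma\Psi(x,\sigma)$. Thus there are $\tilde x\in X$ and $y\in Y$ such that every minimizing sequence $(x_k)$ of $V\circ H$ satisfies $x_k\to\tilde x$ and $H(x_k)\to y$. Moreover $V(y)=\inf\Psi$.

(iii) We claim that $H(\tilde x)\le y$. Otherwise $H(\tilde x)-y>5\delta$ on $S_i$, for some $i$ and $\delta>0$. Take a minimizing sequence and put
$$w_k=t\big(g_0(x_k)-g_0(\tilde x)\big),\qquad v_k=f(x_k)-f(\tilde x).$$
These sequences are bounded, $w_k\rightsquigarrow0$ and $v_k\rightsquigarrow0$. As $p$ is continuous, $w_k+v_k\to y-H(\tilde x)$ in norm. So $w_k+v_k<-4\delta$ on $S_i$ for large $k$.

Let $\eta>0$. Choose a non-empty open $O\subset S_i$ on which $y<\inf_{S_i}y+\eta/2$ and $tg_0(\tilde x)$ varies by less than $\delta$. By Lemma 3, for large $k$ there are $\psi,\psi'\in O$ with $\psi(w_k)>-\delta$ and $\psi'(v_k)>-\delta$. Then $\psi'(w_k)<-3\delta$, and so
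$$t\,(\psi-\psi')(g_0(x_k))>\delta .$$
For $j\ne i$ fix $\psi_j\in S_j$ with $\psi_j(y)<\inf_{S_j}y+\eta/2$. Complete this family to $\sigma$ and $\sigma'$ by placing $\psi$, respectively $\psi'$, at the index $i$. Since $H(x_k)\to y$ in norm, both $(x_k,\sigma)$ and $(x_k,\sigma')$ belong to $M(\eta)$ for large $k$. The third quantity in (5) differs at these two points by more than $2^{-i}\delta/2$. This bound does not depend on $\eta$, which contradicts the choice of $\pi$.

(iv) It follows that $\tilde x$ minimizes $V\circ H$. If $H(z_n)\le H(\tilde x)+\mathrm o(1)$, then $(z_n)$ is minimizing, so $z_n\to\tilde x$. Hence $\tilde x$ is a strong efficient solution of $f+tg_0+p$. □

**Remark 14.** Theorem 13 applies to $Y=\mathbb R\oplus\ell^1$ with the cone $\{(s,x):\|x\|_1\le s\}$. The sequential sum rule fails there, since (3) holds for $w_n=(0,e_n)$ and $c=(1,0)$, where $(e_n)$ is the usual basis. To see why the factor $t$ is introduced, define q-lsc functions on $\mathbb R$ by $f(1/n)=w_n+c/n$, $g_0(1/n)=-w_n$, $f(0)=g_0(0)=c$, and $f=g_0=2c$ elsewhere. If $\theta:\mathbb R\to\mathbb R$ has supremum norm and Lipschitz constant less than $1/2$, then $f+g_0+\theta c$ has no efficient solution.

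## 5 A counter-example to the q-lsc principle

**Theorem 15.** *Let $\Omega$ be the Cantor set and let $Y=\mathcal C(\Omega)$ have the pointwise order. There are an order-bounded q-lsc function $F:\mathbb R\to Y$, an admissible cone $Z$ and a non-empty open subset of $Z$ with the following property. For every $g$ in this subset and every $x\in\mathbb R$, there are $x'\in\mathbb R$ and a constant $\delta>0$ such that*
$$(F+g)(x')\le(F+g)(x)-\delta .$$
*In particular $F+g$ has no efficient solution, and the q-lsc principle fails.*

We construct $F$ and $G$ so that $F+tG$ has no efficient solution for any $t\in[1,2]$. We then check that adding small multiples of translates and dilates of $G$ does not create one.

**The values.** A *node* is a finite sequence of positive integers, a *branch* is an infinite one, and a *path* is either. We write $r\preceq\rho$ if $r$ is an initial segment of $\rho$. The length of a node $r$ is $|r|$, its parent is $r^-$, and its children are the nodes $r^\frown n$. Let $\Omega$ be the set of families $\omega=(\omega_r)_{r\ne\emptyset}$ of zeros and ones. Let $D_0$ (resp. $D_1$) be the dense set of those having all but finitely many coordinates equal to $0$ (resp. $1$).

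Enumerate the rationals of $[1,2]$ as $(q_n)$. Put $t_\emptyset=1$, $t_{s^\frown n}=q_n$ and $\gamma_k=4^{-k}$. Define $m_r,g_r,f_r\in Y$ by $m_\emptyset=g_\emptyset=1$, $f_\emptyset=1/2$ and, for $s=r^-$ and $k=|r|$,
$$m_r=\min\{3,\ m_s+(t_r-t_s)g_s\},\qquad g_r(\omega)=\begin{cases}\gamma_k&\text{if }\omega_r=0,\\ \min\{1,m_r(\omega)/t_r\}&\text{if }\omega_r=1,\end{cases}$$
$$f_r=m_r-t_rg_r+\gamma_k/2 .$$
These functions depend only on the coordinates at initial segments of $r$, and $m_r$ does not depend on $\omega_r$.

**Lemma 16.** *With this notation:*

*(a) $\gamma_k\le g_r\le\min\{1,m_r/t_r\}$ and $0<f_r\le m_r-\gamma_k/2$;*

*(b) $g_r(\omega)\ge g_s(\omega)$ if $\omega_r=1$, and $f_r(\omega)\ge f_s(\omega)$ if $\omega_r=0$;*

*(c) $f_r+t_rg_r\le f_s+t_rg_s-\gamma_k$.*

PROOF. Statement (a) holds at the root. If it holds at $s$, then $m_r\ge t_rg_s$, so $\min\{1,m_r/t_r\}\ge g_s\ge4\gamma_k$. This gives (a) and the first half of (b). Next,
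$$f_r+t_rg_r=m_r+\gamma_k/2\le f_s+t_rg_s-3\gamma_k/2,$$
with equality where $m_r<3$. This gives (c). Let $\omega_r=0$. If $m_r(\omega)<3$, then $f_r-f_s=t_r(g_s-\gamma_k)-3\gamma_k/2>0$ at $\omega$. If $m_r(\omega)=3$, then $f_r(\omega)\ge3-2\gamma_k\ge f_s(\omega)$ by (a). □

Along a branch $\beta$, we replace the index $\beta|k$ (the initial segment of length $k$) by $k$. Call $\beta$ *tame* if $\sum|t_{k+1}-t_k|<\infty$, and *wild* otherwise. By (a),
$$|m_{k+1}-m_k|\le|t_{k+1}-t_k|,\qquad m_{k+1}\ge m_k\min\{1,t_{k+1}/t_k\}.$$
So on a tame branch $t_k\to t_\beta$, and $m_k$ converges uniformly to a strictly positive $m_\beta\in Y$. We then put $f_\beta=m_\beta$ and $g_\beta=\min\{1,m_\beta/t_\beta\}$. On a wild branch we put $f_\beta=3$ and $g_\beta=1$. In both cases $\min g_\beta>0$ and, uniformly on $\Omega$,
$$f_k\le m_k\le f_\beta+\mathrm o(1),\qquad g_k\le g_\beta+\mathrm o(1).\tag{6}$$
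Since $f_k+tg_k\le m_k+(t-1)g_k+\gamma_k/2$, we get for $t\in[1,2]$
$$f_k+tg_k\le f_\beta+tg_\beta-\min g_\beta+\mathrm o(1).\tag{7}$$
From (b) and (6), for every node $s$ and every path $\rho\succeq s$:
$$\begin{aligned}&\omega_r=1\text{ for all nodes $r$ with }s\prec r\preceq\rho\ \Longrightarrow\ g_\rho(\omega)\ge g_s(\omega),\\ &\omega_r=0\text{ for all nodes $r$ with }s\prec r\preceq\rho\ \Longrightarrow\ f_\rho(\omega)\ge f_s(\omega).\end{aligned}\tag{8}$$

**Lemma 17.** *Let $\beta$ be a branch and $j\ge1$. By changing finitely many coordinates $\omega_{\beta|k}$ with $k>j$, one can make a given $\omega\in D_1$ satisfy $\lim g_k(\omega)=g_\beta(\omega)$, and a given $\omega\in D_0$ satisfy $\lim f_k(\omega)\ge f_\beta(\omega)-2\gamma_j$.*

PROOF. If $\beta$ is tame, no change is needed. Let $\beta$ be wild. Put $a=f_j(\omega)\in\left]0,3\right]$ and choose $l>j$ with $\sum_{k\ge l}\gamma_k<a/2$. Set $\omega_k=0$ for $j<k<l$. Then $m_l(\omega)\ge a$, because $m_l$ does not depend on $\omega_l$, and $\omega_l=0$ would give $m_l\ge f_l\ge a$.

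For $k\ge l$, and as long as $m_k(\omega)<3$, set $\omega_k=1$ if $t_{k+1}>t_k$ and $\omega_k=0$ otherwise. Suppose that this never stops. Then $m_{k+1}-m_k=(t_{k+1}-t_k)g_k$ at $\omega$ for all $k\ge l$. The negative increments have total size less than $a/2$, so $m_k(\omega)>a/2$. The positive ones are then at least $(a/4)(t_{k+1}-t_k)$. Their sum is infinite, because $(t_k)$ is bounded and has infinite variation. This is absurd.

So $m_k(\omega)=3$ for some $k\ge l$. From this index on, set the coordinates along $\beta$ equal to $1$ in the first case and to $0$ in the second. Then $g_k(\omega)=1$, respectively $f_k(\omega)\ge3-2\gamma_k$, and (b) concludes. □

**The functions.** Enumerate the nodes $r\neq\emptyset$ so that parents precede their children, and put $a_r=10^{-3^j}$ for the $j$-th one. For two distinct nodes, one of these numbers is at most the cube of the other. For a path $\rho$ let
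$$x_\rho=\sum_{\emptyset\prec r\preceq\rho}a_r,$$
the sum running over nodes. The set $P$ of these points is compact, because the paths, viewed as sets of nodes, form a closed subset of $\Omega$.

Let $J_r\subset I_r$ be the open intervals with center $x_r$ and radii $a_r^2$ and $2a_r^2$, and let $J_\emptyset=\mathbb R$. The closures of the intervals $I_{s^\frown n}$ are pairwise disjoint, lie in $J_s\setminus\{x_s\}$ and converge to $x_s$. Hence, for $x\in\mathbb R$, the nodes $r$ with $x\in I_r$ are the non-empty finite initial segments of a path $\rho(x)$. We have $\rho(x_\rho)=\rho$, and $x=x_{\rho(x)}$ if $\rho(x)$ is a branch.

Choose continuous $\theta_r:\mathbb R\to[0,1]$ equal to $1$ on $J_r$ and to $0$ outside $I_r$. Put $F(x_\rho)=f_\rho$ and $G(x_\rho)=g_\rho$ on $P$, and
$$F(x)=10,\qquad G(x)=g_\emptyset+\sum_{r\neq\emptyset}\theta_r(x)(g_r-g_{r^-})\qquad(x\notin P).$$
The sum is locally finite outside $P$, so $G$ is continuous there. If $\rho(x)=r$ is a node, then $G(x)=g_r$ when $x\in J_r$, and otherwise $G(x)$ is a convex combination of $g_r$ and $g_{r^-}$. In particular $0\le G\le1$.

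Let $\mathcal A$ be the group of invertible affine maps of $\mathbb R$. For $p\in\mathcal C_b(\mathbb R,Y)$ and $c\in\ell^1(\mathcal A)$, put
$$L(p,c)=p+\sum_{A\in\mathcal A}c_A\,G\circ A .$$

**Lemma 18.** *Given finitely many real numbers and a non-empty open $O\subset\Omega$, there is $\omega\in O\cap D_1$ such that $G(\cdot)(\omega)$ is lower semi-continuous at each of these numbers. Moreover $L(p,c)$ is q-lsc whenever $c\ge0$, and $F$ is q-lsc.*

PROOF. Let $\omega\in D_1$. A point $x$ close to $x_s$ either satisfies $G(x)=g_s$, or lies in some $I_{s^\frown n}$ with $n$ so large that $\omega_r=1$ for all $r\succeq s^\frown n$. By (8), $G(x)(\omega)\ge g_s(\omega)$. Similarly, for a branch $\beta$ and large $k$, we have $G(\cdot)(\omega)\ge g_k(\omega)$ on the neighborhood $J_{\beta|k}$ of $x_\beta$. So it suffices to arrange that $g_k(\omega)\to g_\beta(\omega)$ for finitely many branches. Start with $\omega\in O\cap D_1$. Take $j$ so large that these branches have distinct segments of length $j$, and that changes at longer nodes keep $\omega$ in $O$. Then apply Lemma 17 to each branch. The changes do not interfere with each other.

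Let $h=L(p,c)$ with $c\ge0$, and suppose $h(x)\not\le b$. For some $\eta>0$ the set $O=\{h(x)>b+2\eta\}$ is non-empty. Choose a finite subset of $\mathcal A$ outside which $\sum c_A<\eta$, and apply the first assertion to the corresponding points $Ax$. For $x'$ near $x$ we get $h(x')(\omega)\ge h(x)(\omega)-2\eta>b(\omega)$. So $\{h\le b\}$ is closed.

The function $F$ is locally constant outside $P$, where it takes its largest value. If $x\in P$ and $F(x)\not\le b$, choose $\eta>0$ and $\omega\in D_0$ in the open set $\{F(x)>b+\eta\}$. If $x=x_s$, then (8) gives $F(\cdot)(\omega)\ge f_s(\omega)$ near $x$, as above. If $x=x_\beta$, first apply Lemma 17 with $j$ large. Then $F(\cdot)(\omega)\ge f_k(\omega)>b(\omega)$ on $J_{\beta|k}$ for large $k$. □

To each $x\in P$ we attach a sequence $z_n\to x$: we take $z_n=x_{s^\frown n}$ if $x=x_s$ for a node $s$, and $z_n=x_{\beta|n}$ if $x=x_\beta$ for a branch $\beta$.

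**Lemma 19.** *If $x\in P$ and $A\in\mathcal A\setminus\{\mathrm{id}\}$, then $G(Az_n)\le G(Ax)+\mathrm o(1)$ uniformly on $\Omega$.*

PROOF. Put $y=Ax$ and $y_n=Az_n$, and let $\alpha$ be the slope of $A$. Let $r_n=s^\frown n$ if $x=x_s$, and $r_n=\beta|(n+1)$ if $x=x_\beta$. Then
$$y_n-y=(\pm\alpha+\mathrm o(1))\,a_{r_n},\tag{9}$$
with the sign $+$ for a node and $-$ for a branch. If $y\notin P$, we use the continuity of $G$. Let $y=x_\rho$.

It is enough to show that $\rho(y_n)\preceq\rho$ for large $n$. Indeed, if $\rho$ is a node, then $G(y_n)=g_\rho$ for large $n$. If $\rho$ is a branch, then $\rho(y_n)$ is a node whose length tends to infinity, and (6) applies.

Suppose that this fails along a subsequence. Let $u_n$ be the shortest initial segment of $\rho(y_n)$ which is not one of $\rho$, and let $s_n=u_n^-\preceq\rho$. We have $y_n\in I_{u_n}$, $y\notin\overline{I_{u_n}}$ and $y_n\to y$. So no node occurs infinitely often as $u_n$, and $y_n-x_{s_n}=(1+\mathrm o(1))a_{u_n}$. After passing to a further subsequence, there are two cases.

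*First case: $s_n=\rho$ for all $n$.* Then $y_n-y=(1+\mathrm o(1))a_{u_n}$. By (9) and the gaps between the numbers $a_r$, we have $u_n=r_n$ for large $n$. These nodes have the common parent $\rho$, so $x=x_\rho=y$, and (9) gives $\alpha=1$.

*Second case: $s_n\prec\rho$ for all $n$.* Let $v_n\preceq\rho$ be the child of $s_n$ on $\rho$, so $v_n\ne u_n$. Since $y\in I_{v_n}$ and $y_n\notin I_{v_n}$, no node occurs infinitely often as $v_n$. Thus $\rho$ is a branch, $|s_n|\to\infty$ and
$$y_n-y=(1+\mathrm o(1))a_{u_n}-(1+\mathrm o(1))a_{v_n}.$$
By (9), for large $n$ the node $r_n$ is the one of $u_n,v_n$ which carries the larger number. Its parent is therefore $s_n$. As $|s_n|\to\infty$, the point $x$ comes from a branch $\beta$, and $\beta=\rho$. So $x=y$ and $r_n=v_n$, and (9) gives $\alpha=1$.

In both cases $A=\mathrm{id}$, a contradiction. □

PROOF OF THEOREM 15. (i) We first show that $L$ is injective. Let $L(p,c)=0$. After composing with elements of $\mathcal A$, it suffices to prove $c_{\mathrm{id}}=0$. Take $x=x_s$ with $|s|=1$. Given $\eta>0$, choose a finite $\mathcal A_0\subset\mathcal A\setminus\{\mathrm{id}\}$ such that the remaining $A\ne\mathrm{id}$ satisfy $\sum|c_A|<\eta$. By Lemmas 18 and 19, there is $\omega\in D_1$ with $\omega_s=0$ and $G(Az_n)(\omega)\to G(Ax)(\omega)$ for all $A\in\mathcal A_0$.

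Now $G(x)(\omega)=1/4$ and $m_{s^\frown n}(\omega)=(3t_s+q_n)/4\ge1$, so $G(z_n)(\omega)\ge1/2$ for large $n$. Comparing the values of $L(p,c)$ at $z_n$ and $x$ gives $|c_{\mathrm{id}}|/4\le\eta$. Hence $c_{\mathrm{id}}=0$.

(ii) The range of $L$ is thus a Banach space for the norm $\|L(p,c)\|_Z=\|p\|_\infty+\|c\|_1$, which dominates the supremum norm. Let $Z=\{L(p,c):c\ge0\}$. This is a closed convex cone, on which $\mathcal A$ acts isometrically by composition. It contains all bounded continuous functions, in particular bumps and the constants produced by the dilation of ratio $0$. Its elements are bounded below, and they are q-lsc by Lemma 18. So $Z$ is admissible.

(iii) Let $g\in Z$ with $\|g-\frac32G\|_Z<\frac12$. Write $g=tG+h$, where $t=c_{\mathrm{id}}\in\left]1,2\right[$ and $\|h\|_\infty<1/2$.

If $x\notin P$, then $(F+g)(x)\ge9$, while $(F+g)(0)\le3$.

If $x\in P$, Lemma 19 and dominated convergence give $h(z_n)\le h(x)+\mathrm o(1)$. For a branch $\beta$ and $x=x_\beta$, (7) then yields
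$$(F+g)(z_n)\le(F+g)(x)-\min g_\beta+\mathrm o(1).$$
For a node $s$ and $x=x_s$, Lemma 16(c) yields
$$(F+g)(z_n)\le(F+g)(x)-\gamma_{|s|+1}+|t-q_n|+\mathrm o(1),$$
and we let $n\to\infty$ along a subsequence with $q_n\to t$. In both cases $x'=z_n$ has the required property for a suitable $n$. □

**Remark 20.** We do not characterize the pairs $(Y,K)$ which satisfy the q-lsc principle. In particular, the results above do not decide it for $\mathrm L^p[0,1]$ with the pointwise order. Nor do we claim that the sequential sum rule alone gives a linear scalarization outside the cases covered by Corollary 5, Proposition 6 and Theorem 8.
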